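\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calX}{\mathcal{X}}

\title{A Short Proof of the Regret Bound for\\ Bayesian Optimization with Q-Exponential Surrogates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $q$-upper confidence bound rule ($q$-UCB) of Suwandi, Lin, Yin and Zoubir performs Bayesian optimization with a heavy-tailed predictive. Its regret analysis passes through Gaussian theory twice: once for the tail bound, and once for an information-gain lemma proved with entropies. We give a short, self-contained proof that needs neither passage. The tail bound follows from translating a density, and the regret bound from computing the volume of one parallelepiped. The argument covers every $q>0$, all horizons simultaneously and any initial design, and it gives half the stated constant. The simplification lies in the tools. The overall strategy remains the classical one, and its ingredients are known.
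\end{abstract}

\section{Introduction}
\label{sec:intro}

In Bayesian optimization (BO), an upper confidence bound (UCB) rule queries the point where an unknown objective could plausibly be largest. For a Gaussian process (GP) surrogate, Srinivas et al.\ \cite{srinivas} bounded the cumulative regret $R_T$ of this rule in terms of the maximum information gain $\gamma_T$. Suwandi et al.\ \cite{suwandi} recently replaced the Gaussian predictive by a $q$-exponential ($q$-ED) one. In the notation of \S~\ref{sec:acq}, their main result \cite[Theorem~4]{suwandi} states that on a finite domain, with probability at least $1-\delta$,
\begin{equation}
  R_T\le 2\Lambda_T^{1/q}\sqrt{C_1T\gamma_T},
  \label{eq:source}
\end{equation}
and that consequently $R_T/T\to0$ for each fixed $q>0$.

Bounds of this kind compare the uncertainties at the queried points with a determinant, and several comparisons are available. For linear bandits, Dani et al.\ \cite{dani} track the volume of a confidence ellipsoid under rank-one updates, which leads to the elliptical potential lemma \cite{abbasi}. For GPs, Srinivas et al.\ use mutual information and the chain rule for entropy. Carpentier et al.\ \cite{carpentier} track individual eigenvalues, using inequalities of Weyl and von Neumann. In online regression, Zhdanov and Kalnishkan \cite{zhdanov} factor the kernel determinant into predictive variances along an arbitrary input sequence. The analysis of \cite{srinivas} and the identity of \cite{zhdanov} are the closest antecedents of our argument.

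The only earlier proof of Eq.~\eqref{eq:source} that we know is the sketch in \cite{suwandi}, and it contains two detours. Its tail bound quotes a radial representation \cite{gomez}, rewrites the radius through a normal variable, and applies the Gaussian tail inequality. Its variance sum is quoted from \cite{srinivas}, where it is derived from the entropies of a Gaussian model. For $q\ne2$ that model is only an auxiliary device. The sketch also does not verify that $\gamma_T$ grows slowly enough on a finite domain.

This note removes both detours and supplies the missing verification.
\begin{itemize}
\item We read the tail bound off the $q$-ED density, with no representation theorem or Gaussian comparison (\S~\ref{sec:surrogate}).
\item We prove Eq.~\eqref{eq:source}, without its factor $2$, by one chain of inequalities based on Gram--Schmidt orthogonalization. A rank count then gives $R_T/T\to0$. No lemma from \cite{suwandi} or from the bandit literature is assumed (\S~\ref{sec:acq}).
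\item We make explicit two standard conventions that are implicit in \cite{suwandi}, and show that Eq.~\eqref{eq:source} fails if either is dropped (\S~\ref{sec:examples}).
\end{itemize}
We have not found a different proof strategy. Our proof needs less machinery than that of \cite{suwandi} with its citations unfolded, but it is close to what a specialist would obtain by inserting the identity of \cite{zhdanov} into the analysis of \cite{srinivas}. Remark~\ref{rem:credit} gives the origin of each step.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:examples} gives the two examples, which the proof does not use, and Section~\ref{sec:conclusion} sums up.

\section{Background}
\label{sec:background}

\subsection{Bayesian Optimization (BO)}
\label{sec:bo}

Let $f$ be a random objective on a domain $\calX$, with maximizer $\bx^*$. In round $t\ge1$ the learner queries $\bx_t$ and observes $y_t=f(\bx_t)+\varepsilon_t$. Its regret is
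\[
  R_T=\sum_{t=1}^T\bigl(f(\bx^*)-f(\bx_t)\bigr)\ge0 .
\]
We allow $n_0\ge0$ initial observations and index them by $1-n_0,\dots,0$, so the data after round $t$ are $\calD_t=((\bx_i,y_i))_{1-n_0\le i\le t}$.

Fix a positive semidefinite kernel $k$ and a noise variance $\sigma_\varepsilon^2>0$, and write $a=\sigma_\varepsilon^{-2}$. With $i,j$ ranging over the indices of $\calD_t$, put $\bK_t=[k(\bx_i,\bx_j)]$, $\bk_t(\bx)=[k(\bx_i,\bx)]$ and $\by_t=[y_i]$. The surrogate uses the GP regression formulas
\begin{align}
  \mu_t(\bx)&=\bk_t(\bx)^\top(\bK_t+\sigma_\varepsilon^2\bI)^{-1}\by_t,
  \label{eq:mean}\\
  \sigma_t^2(\bx)&=k(\bx,\bx)-\bk_t(\bx)^\top(\bK_t+\sigma_\varepsilon^2\bI)^{-1}\bk_t(\bx),
  \label{eq:var}
\end{align}
where the matrix products are zero if there are no data. The complexity of the kernel is measured by
\begin{equation}
  \gamma_T=\max_{A\in\calX^T}\tfrac12\log\det(\bI+a\bK_A),
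  \label{eq:gamma}
\end{equation}
where $\bK_A$ is the $T\times T$ kernel matrix of the list $A$.

We use two conventions. First, $k(\bx,\bx)\le1$, which is part of the setting of \cite{srinivas} adopted in \cite{suwandi}. Since the term subtracted in Eq.~\eqref{eq:var} is nonnegative, the standard deviation $\sigma_t(\bx)$ lies in $[0,1]$. Second, the list $A$ may repeat points, as in \cite{whitehouse,iwazaki}. The notation ``$A\subset\calX$, $|A|=T$'' of \cite{suwandi} has to be read this way, since otherwise $\gamma_T$ is undefined for $T>|\calX|$.

\subsection{The \texorpdfstring{$q$}{q}-Exponential Family (\texorpdfstring{$q$}{q}-ED)}

Only the univariate member of the family is needed.

\begin{definition}[Univariate $q$-ED, as in \cite{suwandi}]
For $q>0$ and $\sigma\ge0$, $q\text{-ED}_1(m,\sigma^2)$ is the law of $m+\sigma Z$, where $Z$ has density
\begin{equation}
  p_q(z)=\frac{q}{2\sqrt{2\pi}}\,|z|^{q/2-1}e^{-|z|^q/2}.
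  \label{eq:density}
\end{equation}
\end{definition}
\noindent The case $q=2$ is the normal law.

\section{Analysis of \texorpdfstring{$q$}{q}-ED Bayesian Optimization}
\label{sec:proof}

We bound the tails of the surrogate in \S~\ref{sec:surrogate} and the regret of the acquisition rule in \S~\ref{sec:acq}.

\subsection{The \texorpdfstring{$q$}{q}-ED Surrogate}
\label{sec:surrogate}

Given $\calD_t$, the surrogate of \cite{suwandi} assigns to $f(\bx)$ the predictive law $q\text{-ED}_1(\mu_t(\bx),\sigma_t^2(\bx))$.

\begin{lemma}[Tail bound by translation]
\label{lem:tail}
If $Z$ has density $p_q$, then $\Pr(|Z|>z)\le e^{-z^q/2}$ for all $z\ge0$.
\end{lemma}
\begin{proof}
By a change of variable in Eq.~\eqref{eq:density}, $|Z|^q$ has density $g(w)=(2\pi w)^{-1/2}e^{-w/2}$ on $w>0$. Since $w^{-1/2}$ decreases, $g(w+z^q)\le e^{-z^q/2}g(w)$. Integrate over $w>0$.
\end{proof}

\subsection{The \texorpdfstring{$q$}{q}-UCB Acquisition}
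\label{sec:acq}

We keep the two assumptions of \cite{suwandi}. The first, (\textbf{A1}), is that $\calX$ is finite. The second, (\textbf{A2}), is that the surrogate's tail bound is valid for the objective: for all $\bx\in\calX$, $t\ge0$ and $z\ge0$,
\[
  \Pr\bigl(|f(\bx)-\mu_t(\bx)|>z\,\sigma_t(\bx)\bigm|\calD_t\bigr)\le e^{-z^q/2}.
\]
By Lemma~\ref{lem:tail}, this holds in particular if the predictive is the true conditional law.

Fix $\delta\in(0,1)$. In round $t$, $q$-UCB queries a maximizer $\bx_t$ of
\begin{equation}
  \alpha_t(\bx)=\mu_{t-1}(\bx)+\rho_t\,\sigma_{t-1}(\bx),
  \qquad \rho_t=\Lambda_t^{1/q},
  \qquad \Lambda_t=2\log\frac{|\calX|\,t^2\pi^2}{6\delta}.
  \label{eq:ucb}
\end{equation}
The widths $\rho_t$ are positive and increasing.

\begin{theorem}[Regret of $q$-UCB]
\label{thm:main}
Let $q>0$ and $C_1=8/\log(1+\sigma_\varepsilon^{-2})$, and assume (\textbf{A1}) and (\textbf{A2}). With probability at least $1-\delta$, simultaneously for all $T\ge1$,
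\begin{equation}
  R_T\le\Lambda_T^{1/q}\sqrt{C_1T\gamma_T}.
  \label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Write $s_t=\sigma_{t-1}(\bx_t)\in[0,1]$.

\emph{Confidence.} By (\textbf{A2}), the inequality $|f(\bx)-\mu_{t-1}(\bx)|\le\rho_t\sigma_{t-1}(\bx)$ fails with probability at most $e^{-\Lambda_t/2}=6\delta/(\pi^2t^2|\calX|)$. These numbers sum to $\delta$ over $\bx\in\calX$ and $t\ge1$. When no failure occurs,
\begin{equation}
  f(\bx^*)\le\alpha_t(\bx^*)\le\alpha_t(\bx_t)\le f(\bx_t)+2\rho_ts_t,
  \qquad\text{so}\qquad
  R_T\le2\rho_T\sum_{t=1}^Ts_t .
  \label{eq:optimism}
\end{equation}

\emph{Volume.} The positive definite matrix $\bI+a\bK_T$ is the Gram matrix of some vectors $\bv_i$, one for each observation. The vectors preceding $\bv_t$ have Gram matrix $\bG=\bI+a\bK_{t-1}$, and their inner products with $\bv_t$ form the vector $\bb=a\bk_{t-1}(\bx_t)$. The projection of $\bv_t$ onto their span therefore has coefficients $\bG^{-1}\bb$. By Eq.~\eqref{eq:var}, the squared height of $\bv_t$ above that span is
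\[
  1+a\,k(\bx_t,\bx_t)-\bb^\top\bG^{-1}\bb=1+as_t^2 .
\]
Discarding the initial vectors can only increase the heights. By Gram--Schmidt orthogonalization, the product of the resulting squared heights is the Gram determinant of $\bv_1,\dots,\bv_T$, which is at most $e^{2\gamma_T}$ by Eq.~\eqref{eq:gamma}. Hence
\begin{equation}
  e^{2\gamma_T}
  \;\ge\;\prod_{t=1}^T(1+as_t^2)
  \;\ge\;(1+a)^{\sum_{t=1}^Ts_t^2}
  \;\ge\;(1+a)^{R_T^2/(4\rho_T^2T)} .
  \label{eq:chain}
\end{equation}
The second step is Bernoulli's inequality, $1+au\ge(1+a)^u$ for $u\in[0,1]$. The third is the Cauchy--Schwarz inequality applied to Eq.~\eqref{eq:optimism}. Taking logarithms gives Eq.~\eqref{eq:main}.
\end{proof}

\begin{corollary}[Vanishing average regret]
\label{cor:noregret}
On the event of Theorem~\ref{thm:main}, $R_T=O\bigl((\log T)^{1/q}\sqrt{T\gamma_T}\bigr)$, so $R_T/T\to0$ if $(\log T)^{2/q}\gamma_T=o(T)$. Under (\textbf{A1}), this condition is met for each fixed $q>0$.
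\end{corollary}
\begin{proof}
The first claim follows from $\Lambda_T=O(\log T)$. For the second, any $\bK_A$ has at most $|\calX|$ distinct rows. It thus has at most $|\calX|$ nonzero eigenvalues, each at most $\operatorname{tr}\bK_A\le T$. Therefore $\gamma_T\le\frac12|\calX|\log(1+aT)$.
\end{proof}

Theorem~\ref{thm:main} and Corollary~\ref{cor:noregret} contain every assertion of \cite[Theorem~4]{suwandi}. Table~\ref{tab:compare} compares what the two proofs require.

\begin{table}[t]
\centering
\small
\caption{Ingredients of the proof in \cite{suwandi}, with its citations unfolded, and of the present proof.}
\label{tab:compare}
\medskip
\begin{tabular}{lp{0.42\textwidth}p{0.27\textwidth}}
\toprule
Step & Proof in \cite{suwandi} & This note\\
\midrule
Tail bound & Radial representation, $\chi_1^2$ as a squared normal, Gaussian tail inequality & Translation of a density\\
Regret in one round & Union bound and optimism & The same\\
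Determinant & Gaussian model, mutual information, entropy chain rule, Gaussian entropy formula & Gram--Schmidt\\
Summation & A logarithmic inequality and Cauchy--Schwarz & The same, within Eq.~\eqref{eq:chain}\\
Initial design & Not discussed & Heights only increase\\
Growth of $\gamma_T$ & Not proved & Rank count\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Origin of the steps]
\label{rem:credit}
Lemma~\ref{lem:tail} adapts the translation used for the normal density in \cite[Lemma~5.1]{srinivas}. The confidence step and the last two inequalities of Eq.~\eqref{eq:chain} follow \cite[Lemmas~5.1, 5.2 and~5.4]{srinivas}. Charging regret to a volume goes back at least to \cite{dani}. For $n_0=0$, our height computation is the identity $\det(\bI+a\bK_T)=\prod_t(1+as_t^2)$, found in \cite{zhdanov} and, in entropy form, in \cite[Lemma~5.3]{srinivas}. Its geometric reading is the familiar link between Cholesky factorization and conditioning; see, for example, \cite{huan}. The rank count is the bound for linear kernels in \cite{srinivas}. Finally, saving the factor $2$ only restores the constant of \cite{srinivas}: their $C_1$ already accounts for the $2$ in Eq.~\eqref{eq:optimism}, and Eq.~\eqref{eq:source} counts it again.
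\end{remark}

\section{Examples}
\label{sec:examples}

We check that the conventions of \S~\ref{sec:bo} do not weaken the theorem, by showing that Eq.~\eqref{eq:source} is false without either of them. Both examples take $q=2$, $n_0=0$ and $\delta=0.1$. Choose $\bx^\circ\in\calX$, set $k(\bx^\circ,\bx^\circ)=c>0$, and let all other kernel values be zero. Let $f(\bx^\circ)=\sqrt c\,Z$, let $f=0$ elsewhere, and let $\varepsilon_t=\sigma_\varepsilon N_t$, where $Z,N_1,N_2,\dots$ are independent standard normal variables.

This is a correctly specified GP model, so (\textbf{A2}) holds. The acquisition is zero away from $\bx^\circ$. On the event $Z\le-1$, whose probability exceeds $0.15$, each query at $\bx^\circ$ has regret at least $\sqrt c$.

\subsection{A Kernel without Normalization}

Take $|\calX|=2$, $T=1$ and $\sigma_\varepsilon=1$. The first query is $\bx^\circ$, so $\Pr(R_1\ge\sqrt c)>\delta$. The right side of Eq.~\eqref{eq:source} is a fixed multiple of $\sqrt{\log(1+c)}$, and the bound fails for large $c$.

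\subsection{Information Gain without Repeated Points}

Take $c=1$ and $|\calX|=T=1000$, and restrict Eq.~\eqref{eq:gamma} to lists of distinct points. The maximum is then $\frac12\log(1+a)$. Since $\Lambda_T<48$, the right side of Eq.~\eqref{eq:source} becomes $4\sqrt{\Lambda_TT}<900$ at every noise level. If the first $n<T$ queries are all at $\bx^\circ$, then
\[
  \mu_n(\bx^\circ)=\frac{nZ+\sigma_\varepsilon(N_1+\dots+N_n)}{n+\sigma_\varepsilon^2},
  \qquad
  \sigma_n^2(\bx^\circ)=\frac{\sigma_\varepsilon^2}{n+\sigma_\varepsilon^2}.
\]
As $\sigma_\varepsilon\to\infty$, these tend almost surely to $0$ and $1$, so $\alpha_{n+1}(\bx^\circ)\to\rho_{n+1}>0$. The probability that all $T$ queries are at $\bx^\circ$ therefore tends to one. For large $\sigma_\varepsilon$ we obtain $\Pr(R_T\ge1000)>\delta$, and the bound fails.

\section{Conclusion}
\label{sec:conclusion}

The regret theorem for $q$-UCB follows from a translated density, the usual confidence argument and the formula for a volume as a product of heights. It needs neither a representation of the $q$-ED law nor information theory. As in \cite{suwandi}, the guarantee concerns a fixed kernel and takes the calibration condition (\textbf{A2}) as a hypothesis. We have not addressed whether that condition holds under corrupted observations.

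\begin{thebibliography}{10}
\small

\bibitem{srinivas}
N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger,
``Gaussian process optimization in the bandit setting: No regret and experimental design,''
in \emph{Proc. ICML}, 2010. Lemma numbers refer to the long version, arXiv:0912.3995.

\bibitem{suwandi}
R.~C. Suwandi, Z.~Lin, F.~Yin, and A.~M. Zoubir,
``Robust Bayesian optimization with Q-exponential surrogates,''
arXiv:2609.32775, 2026.

\bibitem{dani}
V.~Dani, T.~P. Hayes, and S.~M. Kakade,
``Stochastic linear optimization under bandit feedback,''
in \emph{Proc. COLT}, 2008.

\bibitem{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari,
``Improved algorithms for linear stochastic bandits,''
in \emph{Proc. NIPS}, 2011.

\bibitem{carpentier}
A.~Carpentier, C.~Vernade, and Y.~Abbasi-Yadkori,
``The elliptical potential lemma revisited,''
arXiv:2010.10182, 2020.

\bibitem{zhdanov}
F.~Zhdanov and Y.~Kalnishkan,
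``An identity for kernel ridge regression,''
arXiv:1112.1390, 2011. Earlier version in \emph{Proc. ALT}, 2010.

\bibitem{gomez}
E.~G\'omez, M.~A. G\'omez-Villegas, and J.~M. Mar\'in,
``A multivariate generalization of the power exponential family of distributions,''
\emph{Communications in Statistics -- Theory and Methods}, vol.~27, 1998.

\bibitem{whitehouse}
J.~Whitehouse, Z.~S. Wu, and A.~Ramdas,
``On the sublinear regret of GP-UCB,''
in \emph{Proc. NeurIPS}, 2023. arXiv:2307.07539.

\bibitem{iwazaki}
S.~Iwazaki,
``Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization,''
in \emph{Proc. NeurIPS}, 2025. arXiv:2506.01393.

\bibitem{huan}
S.~Huan, J.~Guinness, M.~Katzfuss, H.~Owhadi, and F.~Sch\"afer,
``Sparse inverse Cholesky factorization of dense kernel matrices by greedy conditional selection,''
arXiv:2307.11648, 2023.

\end{thebibliography}

\end{document}
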